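# Sharp Smoothness Thresholds for Geometric MCMC in a Class of Non-Linear Inverse Problems with Dense Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric MCMC methods adapt their proposals to the local curvature of the posterior, with the aim of mixing well however informative the data are. We determine when Langevin methods with the Gauss–Newton metric achieve this, for a class of non-linear inverse problems on the $d$-dimensional torus. The forward map smooths by $\kappa>d/2$ derivatives, the Gaussian prior has covariance $(1-\Delta)^{-s}$, and the data are drawn from the model with white noise of size $\sigma\to0$. The class contains the Schrödinger inverse problem for $d\le3$. All algorithms run on the function space, and mixing is measured from warm starts.

There are two thresholds. For $s>\kappa+d$, the $\infty$-mMALA algorithm mixes in one step. For $\kappa+d/2<s<\kappa+d$, its optimally tuned mixing time is $\sigma^{-2(\kappa+d-s)/(s+\kappa)+o(1)}$, and its Stochastic Newton version is slower than every power of $1/\sigma$. In this same range the posterior is asymptotically Gaussian in total variation. One-step mixing is then recovered either by freezing the metric at a suitable estimator or by restoring the omitted Christoffel term. For $s<\kappa+d/2$, all three methods slow down at least polynomially.

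## 1. Introduction

We study the recovery of a function on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ from data
$$y=\mathcal G(u^\dagger)+\sigma\eta, \tag{1}$$
where $\mathcal G$ is a non-linear forward map and $\eta$ is white noise on $L^2(\mathbb T)$. This is the usual continuum model for about $\sigma^{-2}$ evenly spread measurements.

Lebesgue measure is normalised, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. We set $\Lambda=(1-\Delta)^{1/2}$ and $\|\varphi\|_s=\|\Lambda^s\varphi\|$. The prior is $\mu_0=\mathcal N(0,\mathcal C)$, with $\mathcal C=\Lambda^{-2s}$ and $s>d/2$. Throughout, $u^\dagger\sim\mu_0$ is independent of $\eta$. The posterior $\mu$ satisfies
$$\frac{d\mu}{d\mu_0}(u)\propto\exp\Big\{\sigma^{-2}\big(\langle y,\mathcal G(u)\rangle-\tfrac12\|\mathcal G(u)\|^2\big)\Big\}.$$

Beskos, Girolami, Lan, Farrell and Stuart [1] constructed $\infty$-mMALA, a function-space version of the simplified manifold Langevin method of [2]. It recomputes the metric at every state and drops the Christoffel terms. At one particular step-size it reduces to the Stochastic Newton (SN) method of [3].

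Their discussion raises two questions. Is a moving metric better than a fixed one? And is it worth restoring the Christoffel terms? We answer both, in terms of iteration counts as $\sigma\to0$, for maps that smooth by $\kappa>d/2$ derivatives and have non-degenerate curvature (Assumptions 3.1 and 3.2). Put
$$\theta=\frac{2(\kappa+d-s)}{s+\kappa},\qquad\theta'=\frac{\kappa+d/2-s}{s+\kappa}.$$
Up to factors $\sigma^{o(1)}$ in the entries that are powers, the warm-start mixing times at the best step-size are as follows.

| Method | $d/2<s<\kappa+d/2$ | $\kappa+d/2<s<\kappa+d$ | $s>\kappa+d$ |
|---|---|---|---|
| $\infty$-mMALA | $\ge\sigma^{-\theta}$ | $\sigma^{-\theta}$ | 1 |
| with frozen metric | $\ge\sigma^{-\theta'}$ | 1 | 1 |
| with Christoffel term | $\ge\sigma^{-\theta'}$ | 1 | 1 |

Our results have four parts. First, we find the threshold for $\infty$-mMALA and its exact exponent in the middle range. Second, we show that in this range both the simpler frozen method and the more elaborate full method beat it by a power of $\sigma$. Third, we find the threshold for the infinite-dimensional posterior to be close in total variation to a Gaussian with Gauss–Newton covariance. Fourth, for $s>\kappa+d/2$ we remove the warm start: a bounded number of gradient steps from an estimator, explicit in our examples, gives an asymptotically exact sample.

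Earlier theory mostly treats mesh and noise separately. Mesh-independent spectral gaps at fixed noise are proved in [4, 5]. Noise-robustness of Hessian-based methods is proved in fixed dimension in [6, 7], for posteriors concentrating on a point or a linear manifold. With finitely many observations, [8] found numerically that position-dependent proposals degrade as the noise vanishes. Petra et al. [9] introduced SN with a frozen Hessian and observed that it converged at least as fast as SN. Our theorems exhibit a mechanism for this.

For the Schrödinger problem, [10] proves a Bernstein–von Mises theorem in a weak topology, and [11] proves that polynomially many Langevin iterations suffice. See [12] for Darcy flow. These works have a fixed truth and smooth, truncated priors, so their setting differs from ours. Laplace approximations in growing dimension are analysed in [13, 14, 15]. From this literature we take two ideas: bounding the error through the gradient of the log-density ratio [14], and the fact that a Gaussian need not be best centred at the mode [15, 16].

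Section 2 defines the algorithms and Section 3 states the results. Section 4 verifies the assumptions for two inverse problems, and Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2. Geometric MCMC on Hilbert Spaces

Write $J(u)=D\mathcal G(u)$ and $\eta_u=(y-\mathcal G(u))/\sigma$. The Fisher, or Gauss–Newton, metric used in [1] gives a covariance and a norm on $H^s$:
$$K(v)=\big(\mathcal C^{-1}+\sigma^{-2}J(v)^*J(v)\big)^{-1},\qquad|\varphi|_v^2=\|\varphi\|_s^2+\sigma^{-2}\|J(v)\varphi\|^2.$$
A Newton step from $u$, with the metric evaluated at $v$, leads to
$$g_v(u)=K(v)\big\{\sigma^{-2}J(v)^*J(v)u+\sigma^{-1}J(u)^*\eta_u\big\}. \tag{2}$$

The Christoffel symbols of the metric are $\sigma^{-2}K(u)J(u)^*D^2\mathcal G(u)$. Contracting them with $K(u)$ gives
$$\Gamma(u)=\sigma^{-2}K(u)J(u)^*b(u),\qquad b(u)=\mathbb E_{\xi\sim\mathcal N(0,K(u))}D^2\mathcal G(u)[\xi,\xi].$$
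Riemannian Brownian motion has drift $-\Gamma/2$; see [17] for the factor $1/2$.

For a step-size $h\in(0,4]$ let $\rho=(1-h/4)/(1+h/4)$ and $t=1-\rho$, so that $h/4\le t\le h/2$.

**Algorithm 2.1.** *From the state $u$, propose*
$$u'=\rho u+(1-\rho)g+\sqrt{1-\rho^2}\,\xi,\qquad\xi\sim\mathcal N(0,K'),$$
*and apply the Metropolis–Hastings rule. The three versions are:*

- *$\infty$-mMALA: $K'=K(u)$ and $g=g_u(u)$;*
- *frozen: $K'=K(\bar u)$ and $g=g_{\bar u}(u)$, for an estimator $\bar u=\bar u(y)$;*
- *full: $K'=K(u)$ and $g=g_u(u)-\Gamma(u)$.*

At $h=4$ the first is the Gauss–Newton form of SN. The third applies the semi-implicit scheme of [1] to the dynamics suggested in the conclusion of that paper.

In each case $g\in H^s$ and $\mathcal N(0,K')$ is equivalent to $\mu_0$. Let $Q$ be the proposal kernel. As in [1, Section 3.2], $\mu(du)Q(u,du')$ is then equivalent to the symmetric Gaussian law
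$$\nu_0(du,du')=\mu_0(du)\,\mathcal N\big(\rho u,(1-\rho^2)\mathcal C\big)(du').$$
The resulting kernel $P$ is $\mu$-reversible. In stationarity, accepted moves are described by the symmetric measure
$$\pi(du,du')=\mu(du)Q(u,du')\wedge\mu(du')Q(u',du),$$
whose mass $\bar a(h)$ is the mean acceptance probability. The mixing time is
$$T(h)=\min\big\{n\ge1:\ \|\lambda P^n-\mu\|_{\rm TV}\le\tfrac1{10}\ \text{for all probability measures }\lambda\le3\mu\big\}.$$

## 3. The Small-Noise Limit

The letter $M$ denotes a quantity $C\exp\{C(\|u\|_\infty+\|v\|_\infty)\}$, where $u,v$ are the points at which the forward map is being evaluated. The constant $C$ may change from line to line and never depends on $\sigma$.

**Assumption 3.1.** *For some $\kappa>d/2$, the map $\Psi=\Lambda^\kappa\mathcal G$ is of class $C^3$ from $C(\mathbb T)$ to itself, and the following hold.*

*(i) There is a function $w_u$ with $M^{-1}\le w_u\le M$ such that*
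$$M^{-1}\|w_u\varphi\|_{-\kappa}\le\|J(u)\varphi\|\le M\|w_u\varphi\|_{-\kappa}.$$

*(ii) The $L^1$ norms of $D\Psi(u)\varphi$, $D^2\Psi(u)[\varphi,\psi]$ and $D^3\Psi(u)[\varphi,\psi,\chi]$ are at most $M\|\varphi\|$, $M\|\varphi\|\|\psi\|$ and $M\|\varphi\|\|\psi\|\|\chi\|_\infty$ respectively.*

*(iii) We have $\|u-v\|_\infty\le M\|\Psi(u)-\Psi(v)\|_\infty$. For non-integer $\alpha>0$, $\|\Psi(u)\|_{C^\alpha}\le C_\alpha\exp(C_\alpha\|u\|_{C^\alpha})$.*

The lower bounds need a condition that excludes linear maps.

**Assumption 3.2.** *We have*
$$\langle1,D^2\mathcal G(u)[\varphi,\varphi]\rangle\ge M^{-1}\|\varphi\|^2-M\|J(u)\varphi\|^2.$$
*Moreover $1=J(u)q_u$, where $\|q_u\|_{C^\alpha}\le C_\alpha\exp(C_\alpha\|u\|_{C^\alpha})$ for non-integer $\alpha>0$.*

Four scales govern the problem:
$$R=\sigma^{-1/(s+\kappa)},\qquad\varepsilon=R^{d/2-s},\qquad\tau=R^{\kappa+d/2-s},\qquad\gamma=R^{\kappa+d-s}.$$
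The data resolve frequencies up to $R$, and $\varepsilon$ is the size of the posterior fluctuations. We will often use
$$\tau=R^\kappa\varepsilon=R^{-s}\varepsilon/\sigma=\sigma^{-\theta'},\qquad\gamma=\varepsilon^2/\sigma=R^{d/2}\tau=\sigma^{-\theta/2}.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\sigma^D)$ for every $D$. We write $X\prec Y$ if $X\le R^\nu Y$ w.o.p. for every $\nu>0$. A non-negative variable is *negligible* if it is $\prec R^{-D}$ for every $D$.

An *anchor* is an estimator $\bar u(y)\in C(\mathbb T)$ with
$$\|\bar u-u^\dagger\|_\infty\prec\varepsilon,\qquad\|\bar u\|_\infty\le(\log R)^{2/3}.$$
The second condition can be imposed by clipping, because $u^\dagger$ satisfies it w.o.p. Anchors exist by Lemma A.1, and Section 4 gives explicit ones. From now on $\bar u$ is any anchor, and Assumption 3.1 is in force.

### 3.1. Gaussian Approximation of the Posterior

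**Theorem 3.3.** *Let $m$ be the posterior mean.*

*(i) If $s>\kappa+d/2$, then $\|\mu-\mathcal N(m,K(\bar u))\|_{\rm TV}\prec\tau$.*

*(ii) If $s<\kappa+d/2$ and Assumption 3.2 holds, then*
$$\sup_{m'\in C(\mathbb T)}\big(1-\|\mu-\mathcal N(m',K(\bar u))\|_{\rm TV}\big)\prec1/\tau.$$

Both bounds tend to zero as powers of $\sigma$.

### 3.2. $\infty$-mMALA

**Theorem 3.4.** *Fix $\nu,D>0$. For $\infty$-mMALA the following hold w.o.p.*

*(i) If $s>\kappa+d$, then $T(4)=1$.*

*(ii) If $d/2<s<\kappa+d$ and Assumption 3.2 holds, then*
$$T(h)\ge\sigma^{-\theta+\nu}\quad\text{for all }h\in(0,4].$$
*For all $h\in[\sigma^{\theta-\nu},4]$ we also have $\bar a(h)\le\sigma^D$ and $T(h)\ge\sigma^{-D}$. In particular, SN is slower than every power of $1/\sigma$.*

*(iii) If $\kappa+d/2<s\le\kappa+d$, then $T(\sigma^{\theta+\nu})\le C\sigma^{-\theta-\nu}$.*

Part (ii) holds for all $h$ at once, so it covers step-sizes tuned to the data.

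### 3.3. Frozen and Full $\infty$-mMALA

**Theorem 3.5.** *Fix $\nu>0$. For both the frozen and the full method the following hold w.o.p.*

*(i) If $s>\kappa+d/2$, then $T(4)=1$, and $T(h)\le C/h$ for any fixed $h\in(0,4]$.*

*(ii) If $d/2<s<\kappa+d/2$ and Assumption 3.2 holds, then $T(h)\ge\sigma^{-\theta'+\nu}$ for all $h\in(0,4]$.*

**Theorem 3.6.** *Let $s>\kappa+d/2$. Set $u_0=\bar u$ and $u_{j+1}=g_{\bar u}(u_j)+\xi_{j+1}$, with independent $\xi_j\sim\mathcal N(0,K(\bar u))$. For*
$$k=1+\Big\lceil\frac{d}{2s-2\kappa-d}\Big\rceil$$
*we have $\|\mathrm{Law}(u_k\mid y)-\mu\|_{\rm TV}\prec\tau$.*

**Remark 3.7.** The mechanism is as follows. Linearising $\mathcal G$ leaves a quadratic remainder, built from about $R^d$ modes. In units of the noise, its mean has size $\gamma$ and its fluctuation has size $\tau$.

With a frozen metric, the mean is the same at the current and proposed states, so the gradient at the current state corrects for it. The Christoffel term subtracts the mean explicitly. By contrast, $\infty$-mMALA linearises at the current state, where the remainder vanishes, and so misses it. Its proposals are then biased in one direction, which a reversible chain cannot accept.

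## 4. Examples

### 4.1. A Log-Normal Source

Let $\mathcal G(u)=\Lambda^{-\kappa}e^u$ with $\kappa>d/2$. For $\kappa=2$ this is the recovery of a positive source in $(1-\Delta)p=e^u$. For $d=\kappa=1$ it is a periodic analogue of one-dimensional groundwater flow with prescribed flux.

Here $\Psi(u)=w_u=e^u$, $q_u=e^{-u}$ and $\langle1,D^2\mathcal G(u)[\varphi,\varphi]\rangle=\int e^u\varphi^2$. Both assumptions follow directly.

### 4.2. The Schrödinger Equation

Let $d\le3$ and let $p$ solve
$$-\Delta p+e^up=1.$$
For $d=2$ this also describes a heated thin plate with unknown heat-loss coefficient $e^u$. We take $\mathcal G(u)=-p$; the sign does not affect the inference.

**Proposition 4.1.** *Assumptions 3.1 and 3.2 hold with $\kappa=2$.*

*Proof.* Put $a=e^u$ and $S=(-\Delta+a)^{-1}$. By the maximum principle, duality and interpolation, $M^{-1}\le p\le M$ and $S$ has norm at most $M$ on every $L^q$. Differentiating the equation gives
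$$J(u)\varphi=S(ap\varphi),\qquad D^2\mathcal G(u)[\varphi,\varphi]=S(ap\varphi^2)-2S\big(a\varphi\,J(u)\varphi\big).$$

The identities $S=\Lambda^{-2}+S(1-a)\Lambda^{-2}$ and $\Lambda^{-2}=S+\Lambda^{-2}(a-1)S$ give Assumption 3.1(i), with $w_u=ap$.

We have $\Psi(u)=(a-1)p-1$. Its derivatives are finite sums of compositions of $S$, multiplications by the directions, and multiplications by functions bounded by $M$. Hölder's inequality therefore gives (ii).

The inversion formulas
$$p=-\Lambda^{-2}\Psi,\qquad e^u=1+(\Psi+1)/p \tag{3}$$
give the first part of (iii). The second follows by iterating Schauder estimates in $p=\Lambda^{-2}(1+(1-a)p)$.

Finally, $S1=p$ and $Sa=1$. Hence $q_u=1/p$, and
$$\langle1,D^2\mathcal G(u)[\varphi,\varphi]\rangle=\int ap^2\varphi^2-2\langle ap\varphi,J(u)\varphi\rangle.$$
Young's inequality gives Assumption 3.2. ∎

Let $\Pi=\Pi_R$ be the projection onto trigonometric polynomials of degree at most $R$ in each variable. By Lemma A.1, an anchor is obtained in both examples by substituting $\Lambda^\kappa\Pi y$ for $\Psi$, solving for $u$ and clipping. One uses $u=\log\Psi$ or (3), and returns $0$ if the formula is undefined.

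For the planar Schrödinger problem the thresholds are $s=3$ and $s=4$. At $s=1.1$, a value used in [1], $\infty$-mMALA needs at least $\sigma^{-1.87}$ steps.

## 5. Conclusion and Discussion

For the problems considered here, the smoothness of the prior decides whether geometric Langevin samplers are robust to dense data. A moving metric without its Christoffel term needs $d/2$ more derivatives than a fixed one, and the Christoffel term recovers exactly this loss. The slowdown occurs even when the posterior is asymptotically Gaussian.

The results count iterations, and do not include the cost of forming or sampling from $K$. We have not proved that the MAP estimator is an anchor. We also have no matching upper bounds for $s\le\kappa+d/2$.

The forward maps in the experiments of [1] are not covered. In particular, the linearised Darcy map in two dimensions degenerates along streamlines, so Assumption 3.1(i) fails. Finding its thresholds, and those of the Hamiltonian methods of [1], are natural next problems.

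# Appendix: Proofs

## A. Preliminary Estimates

In probabilistic statements, $u$ denotes a draw from $\mu$ given $(u^\dagger,y)$, and $\mathbb E_\mu$ averages over this draw. By Bayes' theorem, $(u,y)$ has the same law as $(u^\dagger,y)$. This is known as the Nishimori identity. Thus
$$u\sim\mu_0,\quad\text{and }\eta_u\text{ is a white noise independent of }u. \tag{4}$$
By Fernique's theorem, $M\prec1$ at $u$ and $u^\dagger$, and the same holds at $\bar u$ by definition. Also $\|\Lambda^{-\kappa}\eta_u\|_\infty\prec1$, and $\exp(\|u\|_{C^\alpha})\prec1$ for $\alpha<s-d/2$.

We use two consequences of the Markov and Hölder inequalities:

- If an event holds w.o.p., the conditional probability of its complement is negligible.
- If $X\prec R^a$ and each moment of $X$ is bounded by a power of $R$, then $\|X\|_{L^p}=O(R^{a+\nu})$ for all $p,\nu$. Hence $\mathbb E_\mu X\prec R^a$.

By (4), all variables averaged below have such moments.

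Since $\kappa>d/2$, the operator $\Lambda^{-\kappa}$ maps $L^1$ to $L^2$ and $L^2$ to $L^\infty$. For bounded $A:L^2\to L^1$ we have $\|(\Lambda^{-\kappa}A)^*f\|\le\|A\|\|\Lambda^{-\kappa}f\|_\infty$. Taking $f=\eta$ and averaging the square gives $\|\Lambda^{-\kappa}A\|_{\rm HS}\le C\|A\|$. Assumption 3.1(ii) therefore yields
$$\begin{gathered}\|(J(u)-J(v))^*f\|\le M\|u-v\|\,\|\Lambda^{-\kappa}f\|_\infty,\\ \|J(u)-J(v)\|_{\rm HS}\le M\|u-v\|,\qquad\|D^2\mathcal G(u)[\varphi,\cdot]\|_{\rm HS}\le M\|\varphi\|.\end{gathered} \tag{5}$$

**Lemma A.1.** *The sup norms of $\Lambda^\kappa\Pi y-\Psi(u^\dagger)$, $u-u^\dagger$ and $m-u^\dagger$ are all $\prec\varepsilon$.*

*Proof.* The Lebesgue constant of $\Pi$ is $O(\log^dR)$. Jackson's theorem and Assumption 3.1(iii), with $\alpha\uparrow s-d/2$, give $\|(I-\Pi)\Psi(u^\dagger)\|_\infty\prec\varepsilon$. The Gaussian trigonometric polynomial $\sigma\Lambda^\kappa\Pi\eta$ has pointwise variance $O(\varepsilon^2)$, so its sup norm is $\prec\varepsilon$. This proves the first bound.

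By (4), that bound also holds with $u$ in place of $u^\dagger$. Subtracting and using Assumption 3.1(iii) gives the second. Averaging gives the third. ∎

**Lemma A.2.** *Let $v\in C(\mathbb T)$, $J=J(v)$ and $w=w_v$.*

*(a) For $\varphi\in H^s$, $\|\varphi\|\le MR^{-s}|\varphi|_v$ and $\|\varphi\|_\infty\le M\varepsilon|\varphi|_v$.*

*(b) If $\Pi(w\varphi)=0$, then $\|J\varphi\|\le MR^{-\kappa}\|\varphi\|$. If also $\varphi\in\operatorname{Ran}\Pi_{4R}$, then $|\varphi|_v\le MR^s\|\varphi\|$.*

*(c) Each $\varphi\in L^2$ has an approximation $\tilde\varphi\in\operatorname{Ran}\Pi$ with*
$$\|\tilde\varphi-\Pi\varphi\|_s+\sigma^{-1}\|J(\varphi-\tilde\varphi)\|\le MR^s\|(I-\Pi)\varphi\|.$$

*(d) If $\xi$ is centred Gaussian with covariance at most $K(v)$, then $\mathbb E\|J\xi\|^2\le M\sigma^2R^d$ and $\mathbb E\|\xi\|^2\le M\varepsilon^2$.*

*Proof.* Split $\langle w\varphi,\varphi\rangle$ using $\Pi$ and $I-\Pi$. Assumption 3.1(i) gives
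$$\|\varphi\|\le M\big(R^\kappa\|J\varphi\|+\|(I-\Pi)\varphi\|\big). \tag{6}$$
This proves the first bound in (a). The second follows from $\|\varphi\|_\infty\le C(R^{d/2}\|\varphi\|+\varepsilon\|\varphi\|_s)$. Part (b) is immediate from Assumption 3.1(i).

For (c), let $\tilde\varphi$ be the orthogonal projection of $\varphi$ onto $\operatorname{Ran}\Pi$ in $L^2(w\,dx)$. Then $\|\varphi-\tilde\varphi\|\le M\|(I-\Pi)\varphi\|$ and $\Pi(w(\varphi-\tilde\varphi))=0$, so (b) applies.

For (d), note that $JK(v)J^*\le\sigma^2I$. The component of $J\xi$ in $J(\operatorname{Ran}\Pi)$ thus has mean square $O(\sigma^2R^d)$. By (c), the orthogonal component has norm at most $MR^{-\kappa}\|(I-\Pi)\xi\|$. Since $K(v)\le\mathcal C$, we have $\mathbb E\|(I-\Pi)\xi\|^2\le C\varepsilon^2$. This gives the first bound, and (6) gives the second. ∎

By duality, (a) and the definition of $|\cdot|_v$ imply
$$|K(v)f|_v\le MR^{-s}\|f\|,\qquad|\sigma^{-2}K(v)J(v)^*f|_v\le\sigma^{-1}\|f\|. \tag{7}$$

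## B. Proof of Theorem 3.3(i)

In Appendices B and C we assume $s>\kappa+d/2$. Then $\tau\to0$ polynomially and $s>d$, so $\varepsilon^3=\sigma\tau R^{d-s}\le\sigma\tau$.

We write $K$, $J$, $|\cdot|$ and $B$ for $K(\bar u)$, $J(\bar u)$, $|\cdot|_{\bar u}$ and $D^2\mathcal G(\bar u)$. Set
$$r(u)=\mathcal G(u)-\mathcal G(\bar u)-J(u-\bar u),\qquad e(u)=\sigma^{-1}(J(u)-J)^*\eta_u-\sigma^{-2}J^*r(u).$$
By (2),
$$g_{\bar u}(u)=g_{\bar u}(\bar u)+Ke(u). \tag{8}$$

For $f\in L^2$, the logarithmic derivative of $\mu$ along $Kf$ is $\langle f,g_{\bar u}(u)-u\rangle$. Integration by parts gives
$$\mathbb E_\mu\big[Y(u)\langle f,u-g_{\bar u}(u)\rangle\big]=\mathbb E_\mu\big[DY(u)Kf\big] \tag{9}$$
for $C^1$ functions $Y$ such that $Y$ and $DY\,Kf$ have all moments. Taking $Y=1$ shows that $m=\mathbb E_\mu g_{\bar u}(u)$. Define
$$x=u-m,\qquad a=m-\bar u,\qquad V(u)=g_{\bar u}(u)-m=K\big(e(u)-\mathbb E_\mu e\big),$$
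and, for $c\in\{0,1\}$,
$$Z_c=\sigma^{-1}\big(B[x+2ca,x]-b(\bar u)\big).$$
By Lemma A.1, $\|x\|_\infty+\|a\|_\infty\prec\varepsilon$.

**Proposition B.1.** *We have $|V|+\|Z_0\|+\|Z_1\|+\sigma^{-1}\|r-\mathbb E_\mu r\|\prec\tau$.*

*Proof.* By Taylor's formula, $r$ differs from $\frac12B[x+a,x+a]$ by $\prec\varepsilon^3$. So $r/\sigma$ equals $Z_1/2$, plus a term independent of $u$, plus an error $\prec\tau$. By (5) and (7), the first term of $e$ contributes $\prec\sigma^{-1}R^{-s}\varepsilon=\tau$ to $|V|$. Hence
$$|V|\le\tfrac12\|Z_1\|+\tfrac12\mathbb E_\mu\|Z_1\|+W,\qquad W\prec\tau. \tag{10}$$

Let $(f_j)$ be an orthonormal eigenbasis of $K$, and let $\partial_j$ be the derivative along $\varphi_j=K^{1/2}f_j$. By (5) and Lemma A.2(a), we may enlarge $W$, keeping $W\prec\tau$, so that
$$\sum_j\|\partial_jZ_c\|^2\le W^2,\qquad\sigma^{-2}\sum_j\|B[x+2ca,\varphi_j]\|^2\le W^2.$$

Fix an integer $p\ge1$ and put $Y=\|Z_c\|^{2p-2}Z_c$. In the second slot of $B$ in $Z_c$, write $x=(u-g_{\bar u}(u))+V$. Expand the first summand in $(f_j)$ and apply (9). The terms in which the derivative falls on $x$ sum to $\sum_jB[\varphi_j,\varphi_j]=b(\bar u)$, which cancels the centring. Therefore
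$$\begin{aligned}\mathbb E_\mu\|Z_c\|^{2p}&=\sigma^{-1}\mathbb E_\mu\langle Y,B[x+2ca,V]\rangle+\sigma^{-1}\mathbb E_\mu\sum_j\langle\partial_jY,B[x+2ca,\varphi_j]\rangle\\&\le\mathbb E_\mu\big[W|V|\,\|Z_c\|^{2p-1}+2pW^2\|Z_c\|^{2p-2}\big].\end{aligned}$$

Choose $\nu$ so small that $\tau'=R^\nu\tau\to0$, and average over the data. The event $W>\tau'$ contributes less than any power of $\sigma$. With $N_c=(\mathbb E\|Z_c\|^{2p})^{1/2p}$, (10) and Hölder's inequality give
$$N_c^{2p}\le\tau'(N_1+\tau')N_c^{2p-1}+2p\tau'^2N_c^{2p-2}+\tau'^{2p}.$$
For $c=1$, absorb $\tau'N_1^{2p}$ into the left side to get $N_1\le C_p\tau'$. The case $c=0$ then gives $N_0\le C_p\tau'$. Since $p$ and $\nu$ are arbitrary, $\|Z_c\|\prec\tau$, and the other bounds follow. ∎

Let $\tilde\mu=\mathcal N(m,K)$ and $L=d\mu/d\tilde\mu$. The next lemma contains Theorem 3.3(i).

**Lemma B.2.** *We have $\|\mu-\tilde\mu\|_{\rm TV}\prec\tau$. The set $\{|\log L|>1/2\}$ has negligible measure under both $\mu$ and $\tilde\mu$.*

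*Proof.* The function $\log L$ is $C^1$, and its gradient for the Cameron–Martin norm $|\cdot|$ is $V$. We use the Gaussian Poincaré inequalities [18]
$$\mathbb E_{\tilde\mu}|f-\mathbb E_{\tilde\mu}f|^p\le C_p\,\mathbb E_{\tilde\mu}|\nabla f|^p,\qquad p\ge2,\quad C_2=1.$$
Taking $f=\sqrt L$ gives
$$\|\mu-\tilde\mu\|_{\rm TV}^2\le\operatorname{Var}_{\tilde\mu}\sqrt L\le\tfrac14\mathbb E_\mu|V|^2\prec\tau^2.$$

Next let $f$ be $\log L$ clipped to $[-1,1]$. Where $\nabla f\ne0$ we have $L\ge1/3$, so $\mathbb E_{\tilde\mu}|\nabla f|^p\le3\mathbb E_\mu|V|^p\prec\tau^p$. The total variation bound gives $|\mathbb E_{\tilde\mu}f|\prec\tau$. As $p$ is arbitrary, $\tilde\mu(|\log L|>1/2)$ is negligible. So is $\mu(\log L<-1/2)$.

Finally let $U=\{\log L>1/2\}$ and $f=(\sqrt L-e^{1/4})_+$. When $\tilde\mu(U)\le1/2$,
$$\mathbb E_{\tilde\mu}f^2\le2\operatorname{Var}_{\tilde\mu}f\le\tfrac12\mathbb E_\mu[|V|^2;U].$$
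Consequently
$$\mu(U)\le2\mathbb E_{\tilde\mu}f^2+4\tilde\mu(U)\le\tfrac14\mu(U)+\mathbb E_\mu\big[|V|^2;|V|>\tfrac12\big]+4\tilde\mu(U).$$
The last two terms are negligible, hence so is $\mu(U)$. ∎

## C. Proofs of the Upper Bounds

**Proposition C.1.** *Let $A_u=K^{1/2}K(u)^{-1}K^{1/2}-I$. Then*
$$\|A_u\|_{\rm HS}\prec\tau,\qquad|g_u(u)-\Gamma(u)-m|\prec\tau,\qquad|g_u(u)-m|\prec\gamma.$$

*Proof.* Put $X=\sigma^{-1}(J(u)-J)K^{1/2}$ and $Y=\sigma^{-1}JK^{1/2}$. Then $\|X\|_{\rm HS}\prec\tau$, $\|Y\|\le1$ and $A_u=X^*Y+Y^*X+X^*X$. This proves the first bound. In particular, the norms $|\cdot|_u$ and $|\cdot|$ agree within a factor of 2, w.o.p.

Subtracting the two versions of (2) gives
$$\begin{aligned}K(u)^{-1}\big(g_u(u)-\Gamma(u)-m\big)={}&K^{-1}V+\sigma^{-2}J(u)^*\big\{(J(u)-J)x-b(u)\big\}\\&+\sigma^{-2}(J(u)-J)^*Jx.\end{aligned} \tag{11}$$
We apply $K(u)$ and bound the three terms in $|\cdot|_u$. The first is $\prec\tau$ by Proposition B.1.

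For the second, $(J(u)-J)x$ differs by $\prec\varepsilon^3$ from
$$B[x+a,x]=b(\bar u)+\tfrac\sigma2(Z_0+Z_1).$$
Also $K(u)-K=K^{1/2}\{(I+A_u)^{-1}-I\}K^{1/2}$. Its trace norm is $\prec\varepsilon\tau R^{-s}=\sigma\tau^2$, by Lemma A.2(a) and (d). Hence
$$\|b(u)-b(\bar u)\|\le M\|u-\bar u\|_\infty\operatorname{tr}K(u)+M\|K(u)-K\|_{\rm tr}\prec\sigma\tau.$$
The expression in braces in (11) thus has norm $\prec\sigma\tau$, and (7) applies.

For the third, use
$$Jx=-\sigma(\eta_u-\mathbb E_\mu\eta_u)-(r-\mathbb E_\mu r).$$
It shows that $\|\Lambda^{-\kappa}Jx\|_\infty\prec\sigma$. By (5) and (7), the third term is $\prec\sigma^{-1}R^{-s}\varepsilon=\tau$.

The last claim follows from $|\Gamma(u)|_u\le\sigma^{-1}\|b(u)\|\prec\gamma$ and $\tau\le\gamma$. ∎

**Lemma C.2.** *Let $t$ be deterministic and at least a fixed power of $\sigma$. Suppose that the parameters of Algorithm 2.1 satisfy, for some $c>0$,*
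$$\omega:=\sqrt t\,|g-m|+\|K^{1/2}K'^{-1}K^{1/2}-I\|_{\rm HS}\prec R^{-c}.$$
*Then w.o.p. $T(h)\le C/t$, and $T(h)=1$ if $h=4$.*

*Proof.* Let $\tilde Q(u,\cdot)=\mathcal N(\rho u+tm,(1-\rho^2)K)$ and $\tilde\nu(du,du')=\tilde\mu(du)\tilde Q(u,du')$. The law $\tilde\nu$ is symmetric.

When $\omega\le1/2$, the log-density of $Q(u,\cdot)$ with respect to $\tilde Q(u,\cdot)$ is a Gaussian polynomial of degree two with $L^2$ norm $O(\omega)$. Its $L^p$ norms are $O_p(\omega)$ by hypercontractivity. Combine this with Lemma B.2 and the symmetry of $\tilde\nu$. We find that $d\pi/d\tilde\nu\ge e^{-1}$ outside a set of negligible $\tilde\nu$-measure.

Uniformly over $|f|\le3$, and up to negligible additive errors, it follows that
$$\begin{aligned}\operatorname{Var}_\mu f-\operatorname{Var}_\mu Pf&=\int\big(f(u')-Pf(u)\big)^2\mu(du)P(u,du')\\&\ge e^{-1}\int\big(f(u')-Pf(u)\big)^2d\tilde\nu\\&\ge e^{-1}(1-\rho^2)\operatorname{Var}_{\tilde\mu}f\ \ge\ e^{-3/2}\,t\operatorname{Var}_\mu f.\end{aligned}$$
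The second inequality holds because the Mehler kernel $\tilde Q$ has norm $\rho$ on centred functions. Apply this successively to $P^n(d\lambda/d\mu)$. After $C/t$ steps the variance is below $1/25$, so the total variation distance is at most $1/10$.

If $h=4$, then $\tilde Q(u,\cdot)=\tilde\mu$, so $\delta:=\mathbb E_\mu\|Q(u,\cdot)-\mu\|_{\rm TV}\prec R^{-c}+\tau$. Both measures in the definition of $\pi$ are within $\delta$ of $\mu\otimes\mu$. Thus $\pi\wedge(\mu\otimes\mu)$ has mass at least $1-2\delta$. This gives $\mathbb E_\mu\|P(u,\cdot)-\mu\|_{\rm TV}\le2\delta$, and so $\|\lambda P-\mu\|_{\rm TV}\le6\delta$. ∎

*Proof of Theorem 3.4(i), (iii) and Theorem 3.5(i).* By Propositions B.1 and C.1, $\omega\prec\tau$ for the frozen and full methods, and $\omega\prec\sqrt t\,\gamma+\tau$ for $\infty$-mMALA. Since $\gamma^2=\sigma^{-\theta}$, Lemma C.2 applies in every stated case. ∎

*Proof of Theorem 3.6.* Let $z_j=m+\xi_j\sim\tilde\mu$ and
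$$d_j=|u_j-z_j|=|g_{\bar u}(u_{j-1})-m|.$$
By Lemma B.2, bounds that hold w.o.p. for $u$ also hold w.o.p. for $z_j$. By (8), $d_1=|K\mathbb E_\mu e|\prec\gamma$.

Suppose $d_j\prec\gamma$. Lemma A.2(a) gives $\|u_j-z_j\|\prec\varepsilon\tau$ and $\|u_j-z_j\|_\infty\prec R^{d-s}\tau$. Hence $\|u_j-\bar u\|\prec\varepsilon$ and $M\prec1$ at $u_j$. By (5),
$$\|r(u_j)-r(z_j)\|\prec\sigma\tau d_j,\qquad\|\eta_{u_j}-\eta_{z_j}\|\prec d_j.$$
Now
$$\begin{aligned}e(u_j)-e(z_j)={}&\sigma^{-1}(J(u_j)-J(z_j))^*\eta_{z_j}+\sigma^{-1}(J(u_j)-J)^*(\eta_{u_j}-\eta_{z_j})\\&-\sigma^{-2}J^*\big(r(u_j)-r(z_j)\big).\end{aligned}$$
By (5) and (7), $K$ maps each term to a vector of $|\cdot|$-norm $\prec\tau d_j$. Therefore
$$d_{j+1}\le|K(e(u_j)-e(z_j))|+|V(z_j)|\prec\tau d_j+\tau.$$
The choice of $k$ gives $\tau^{k-1}\gamma\le\tau$, so $d_k\prec\tau$. Given $u_{k-1}$, the law of $u_k$ is within $d_k$ of $\tilde\mu$ in total variation. Lemma B.2 completes the proof. ∎

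## D. Proofs of the Lower Bounds

Here $s>d/2$ is arbitrary and Assumption 3.2 holds. We use the scalar function
$$F(u)=\sigma^{-1}\langle1,\mathcal G(u)-y\rangle=-\langle1,\eta_u\rangle.$$

**Lemma D.1.** *For all three methods, $T(h)\ge1/(10\,t\,\bar a(h))$.*

*Proof.* Let $f_k(u)$ be the $k$-th standardised Karhunen–Loève coordinate of $u$, clipped to $[-1,1]$. Under $\nu_0$, the pairs of unclipped coordinates are independent standard Gaussian pairs with correlation $\rho$. Approximating $d\mu/d\mu_0$ and $d\pi/d\nu_0$ in $L^1$ by functions of finitely many coordinates, we obtain
$$\mu(f_k)\to0,\qquad\lim_k\mu(f_k^2)>0.3,\qquad\lim_k\langle f_k,(I-P)f_k\rangle_\mu\le t\bar a.$$

By reversibility, $I-P^n\le n(I-P)$. Let $\lambda_k\propto(1+f_k)\mu$, so that $\lambda_k\le3\mu$ for large $k$. Then
$$\liminf_k\big(\lambda_kP^n(f_k)-\mu(f_k)\big)\ge0.3-nt\bar a.$$
At $n=T(h)$ the left side is at most $0.2$. ∎

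*Proof of Theorem 3.4(ii).* In this proof $K=K(u)$ and $J=J(u)$. Put $\hat u=\sigma^{-2}KJ^*Ju$ and $z=u-\hat u$. The proposed increment is
$$\delta=t\big(\sigma^{-1}KJ^*\eta_u-z\big)+\sqrt{1-\rho^2}\,\xi,\qquad t\le1-\rho^2\le2t.$$
We claim that, for any $\nu'>0$, w.o.p. and for all $t$ at once,
$$|\langle1,J\delta\rangle|\le R^{\nu'}\sqrt t\,\sigma,\qquad\|J\delta\|\le R^{\nu'-\kappa}\sqrt t\,\varepsilon,\qquad\|\delta\|\ge R^{-\nu'}\sqrt t\,\varepsilon. \tag{12}$$

By (4), given $u$, both $\xi$ and $\sigma^{-1}KJ^*\eta_u$ are centred Gaussians with covariance at most $K$. Their contributions obey the first two bounds, by $JKJ^*\le\sigma^2I$ and Lemma A.2(d). Here we use $\sigma R^{d/2}=R^{-\kappa}\varepsilon$.

To treat $z$, let $\varphi$ be $u$ or $q_u$. Then $\|\varphi\|_\alpha\prec1$ for every $\alpha<s-d/2$, so Lemma A.2(c) gives
$$\|\tilde\varphi\|_s+\sigma^{-1}\|J(\varphi-\tilde\varphi)\|\prec R^{d/2}.$$
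The function $\hat u$ minimises $\|\psi\|_s^2+\sigma^{-2}\|J(u-\psi)\|^2$ over $\psi\in H^s$. Hence $\|\hat u\|_s+\sigma^{-1}\|Jz\|\prec R^{d/2}$. Its Euler–Lagrange equation and $1=Jq_u$ give
$$\sigma^{-2}|\langle1,Jz\rangle|=\big|\langle\tilde q_u,\hat u\rangle_s+\sigma^{-2}\langle J(q_u-\tilde q_u),Jz\rangle\big|\prec R^d.$$
Since $\sigma R^d\le1$, the first two bounds in (12) follow.

For the third, the space $\{\varphi\in\operatorname{Ran}\Pi_{4R}:\Pi(w_u\varphi)=0\}$ has dimension at least $R^d$. By Lemma A.2(b) and the min–max principle, $K$ has at least $R^d$ eigenvalues above $M^{-1}R^{-2s}$. Condition on $(u,y)$ and project $\xi$ onto the orthogonal complement of $\sigma^{-1}KJ^*\eta_u-z$. This loses at most one such eigenvalue. The projection therefore has squared norm at least $M^{-1}\varepsilon^2$, except with probability $e^{-cR^d}$. It does not depend on $t$, which proves (12).

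Suppose now that (12) holds, that $M\le R^{\nu'}$ and that $\|\delta\|_\infty\le2R^{\nu'}\varepsilon$. Taylor's formula, Assumption 3.2 and (5) give, for small $\nu'$,
$$\begin{aligned}\sigma\big(F(u')-F(u)\big)&\ge\langle1,J\delta\rangle+M^{-1}\|\delta\|^2-M\|J\delta\|^2-M\|\delta\|^4\\&\ge-R^{\nu'}\sqrt t\,\sigma+\tfrac12R^{-3\nu'}t\varepsilon^2.\end{aligned}$$
This is positive when $\sqrt t\,\gamma>2R^{4\nu'}$. For small $\nu'$, that condition covers all $h\ge\sigma^{\theta-\nu}$.

The measure $\pi$ is dominated by $\mu(du)Q(u,du')$, and both its marginals are dominated by $\mu$. By (12) and Lemma A.1, the suppositions above fail only on a set of negligible $\pi$-measure, uniformly in $h$. But $\pi$ is symmetric, so
$$\bar a(h)\le2\,\pi\{F(u')\le F(u)\}.$$
Thus $\bar a(h)$ is negligible, uniformly for $h\ge\sigma^{\theta-\nu}$. Apply Lemma D.1, using $\bar a\le1$ for smaller $h$. Since $\nu$ is arbitrary, all claims follow. ∎

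**Lemma D.2.** *Let $f$ be $C^2$ near a compact convex set $\mathcal K\subset\mathbb R^n$, with $D^2f\ge\ell I$ on $\mathcal K$ for some $\ell>0$. For $X\sim\mathcal N(0,I_n)$ and $\beta>0$,*
$$\mathbb P\big(X\in\mathcal K,\ |f(X)|<\beta\big)\le\frac{C\beta}{\ell\sqrt n}+e^{-cn},$$
*with absolute constants $C,c>0$.*

*Proof.* Replace $f$ by
$$\sup_{z\in\mathcal K}\big\{f(z)+\nabla f(z)\cdot(x-z)+\tfrac\ell2|x-z|^2\big\}.$$
This agrees with $f$ on $\mathcal K$ and is $\ell$-strongly convex on $\mathbb R^n$. Let $x_0$ be its minimiser, so that $(x-x_0)\cdot\nabla f(x)\ge\ell|x-x_0|^2$ almost everywhere. Let $f_\beta$ be $f$ clipped to $[-\beta,\beta]$. Gaussian integration by parts gives
$$\ell\,\mathbb E\big[|X-x_0|^2;|f(X)|<\beta\big]\le\mathbb E\big[f_\beta(X)\{X\cdot(X-x_0)-n\}\big]\le\beta\sqrt{2n+|x_0|^2}.$$
Finally, $|X-x_0|^2\ge c(n+|x_0|^2)$ except with probability $e^{-cn}$. For $|x_0|\ge4\sqrt n$ this follows from the upper tail of $|X|$. Otherwise it follows from Anderson's inequality and the lower tail. ∎

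*Proof of Theorem 3.3(ii) and Theorem 3.5(ii).* Fix a small $\nu'>0$ and let
$$\mathcal B=\{u:\|u-u^\dagger\|_\infty\le R^{\nu'}\varepsilon\},\qquad\mathcal A=\{u\in\mathcal B:|F(u)|<R^{\nu'}\}.$$
By (4) and Lemma A.1, $\mu(\mathcal A^c)$ is negligible.

Let $u'\sim\mathcal N(m',(1-\rho^2)K(v))$, with $m'$ arbitrary. Suppose that $M\le R^{\nu'}$ at $v$ and on $\mathcal B$. The space
$$E=\{\varphi\in\operatorname{Ran}\Pi_{4R}:\ \Pi(w_v\varphi)=\Pi(w_{u^\dagger}\varphi)=0\}$$
has dimension $n\ge R^d$. For $\varphi\in E$ and $u\in\mathcal B$, Lemma A.2(b) and (5) give $\|J(u)\varphi\|\le M(R^{-\kappa}+R^{\nu'}\varepsilon)\|\varphi\|$. By Assumption 3.2 and Lemma A.2(b),
$$D^2F(u)[\varphi,\varphi]\ge R^{-C\nu'}\sigma^{-1}R^{-2s}|\varphi|_v^2.$$

Choose a $|\cdot|_v$-orthonormal basis $(\varphi_i)$ of $E$. Then $u'$ is the sum of $\sqrt{1-\rho^2}\sum_iX_i\varphi_i$ and an independent remainder, with $X\sim\mathcal N(0,I_n)$. Condition on the remainder and apply Lemma D.2 on the set $\{X:u'\in\mathcal B\}$. Since $\sigma^{-1}R^{-2s}R^{d/2}=\tau$,
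$$\mathbb P(u'\in\mathcal A)\le\frac{R^{C\nu'}}{t\tau}+e^{-cR^d}, \tag{13}$$
uniformly in $m'$ and $t$.

Taking $t=1$ and $v=\bar u$ proves Theorem 3.3(ii). For the samplers, take $v=\bar u$ or $v=u$ in (13) and use
$$\bar a(h)\le\mu(\mathcal A^c)+\mathbb E_\mu Q(u,\mathcal A).$$
This gives $\sup_h t\,\bar a(h)\prec1/\tau=\sigma^{\theta'}$. Lemma D.1 now proves Theorem 3.5(ii). ∎
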